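# Importance-weighted kernels match low-degree and statistical query independence tests for vectors with independent coordinates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Independence test; Adaptive kernel; Statistical query; Low-degree test

## Abstract

An importance-weighted kernel gives each coordinate its own weight, and the weights are learned to make a Hilbert-Schmidt independence criterion (HSIC) test powerful. We compare such a test with two standard classes of efficient tests, separately for each alternative. We assume that each of the two vectors has i.i.d. coordinates with a known law and that the joint density ratio is bounded. We show that two weight levels suffice: weight one on a bounded number of coordinates, and weight $d^{-1/2}$ on the rest of a $d$-dimensional vector. If $\Lambda$ is the largest HSIC over these weights, a polynomial-time permutation test detects the dependence from $O(\log d/\Lambda)$ samples. Conversely, low-degree statistics that have bounded degree in each sample and ignore the order of the coordinates need $1/\Lambda$ samples, up to polylogarithmic factors. For this comparison the kernel uses polynomial features and one pooling term. For balanced categorical data, the importance-weighted Gaussian kernel itself matches every statistical query test of polynomial cost that ignores the names of coordinates and levels. This last result assumes that the dimensions other than one are polynomially related, and that interactions among more than half of a vector's coordinates are negligible.

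## 1. Introduction

Independence testing is a basic task in statistics, and it is the second stage of every regression-based conditional independence (CI) test. The Hilbert-Schmidt independence criterion (HSIC) [9] is a standard tool for it. In high dimensions, the power of an HSIC test depends strongly on its kernels.

Ren et al. [19] proposed to give each coordinate an importance weight and to learn the weights by maximizing an estimate of the power. They proved uniform convergence of their criterion, smoothness of its objective, and consistency of the test. These results leave three questions open. How many samples does a test with learned weights need? Can an efficient method reach the power of the best weights? Could a different efficient test do much better?

In this work, we answer these questions for vectors with i.i.d. coordinates and a bounded density ratio. Efficiency is modeled by low-degree tests and statistical query (SQ) tests. A competing test may know the whole joint distribution except for the names of the coordinates and, where stated, the coding of their values. We show that a single quantity, the largest HSIC over a polynomial-size set of weights, governs the sample size on both sides of the comparison. No sparsity, index structure or link function is assumed.

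**Contributions.** Under the assumptions above, our results are as follows.

- We give a polynomial-time test that learns two-level importance weights. It has finite-sample level and needs $O(\log d/\Lambda_r)$ samples, where $\Lambda_r$ is the best HSIC with at most $r$ large weights (Theorem 1).
- We prove that $\Lambda_r$ controls every moment of the overlap between the low-order part of a dependence and a randomly renamed copy of it (Theorem 2).
- We deduce that no statistic of order $r$ in each sample, with polylogarithmically many samples per term, improves on this test by more than a polylogarithmic factor (Theorem 3). The same holds for SQ tests of polynomial cost when the dependence has bounded order. For balanced categorical data, bounded order is replaced by mild conditions on the dimensions and on the very highest interactions (Theorem 4).
- We exhibit alternatives for which an exponential-time search over importance weights needs polynomially fewer samples than any SQ test with polynomially many queries (Proposition 1). Thus the full power of weight learning is out of reach for these tests.

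The lower bounds concern the two stated classes. They are not lower bounds for all polynomial-time algorithms.

**Outline.** Sec. 2 reviews related work and Sec. 3 sets up the problem. Sec. 4 presents the kernels, the algorithm and the main theorems. Sec. 5 transfers them to CI tests. Sec. 6 evaluates the rates on a benchmark family, and Sec. 7 concludes. The main proofs are in the *Appendix*.

## 2. Related work

Kernels for HSIC tests are learned by maximizing a power criterion in [19,23]. Optimality results for HSIC tests mostly concern smoothness classes in fixed dimension, where only bandwidths are adapted [1,16]. HSIC is also used to select features [21], with limitations described in [17]. Product kernels with centered factors, which we use below, are standard in sensitivity analysis [4].

The SQ lower-bound method that we use is due to Feldman et al. [6], and the low-degree method is surveyed in [15]. Brennan et al. [2] introduced the samplewise notion of degree and related both methods to moments of the overlap between two alternatives. Our passage from overlaps to lower bounds follows these works.

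Computational thresholds for dependence are known for particular families. These include sparse canonical correlation [8], Gaussian single-index models [5], their sparse versions [3], and functions of a fixed number of coordinates [11]. Rotational symmetry has been used to organize such results [10,14].

The closest work in spirit is by Yu, Zadik and Zhang [24]. They show that counting stars is optimal among constant-degree polynomials for detecting any planted subgraph in a dense random graph. We prove a universality statement of this kind for independence testing. It allows signed, vector-valued interactions of any fixed order on both sides, and a samplewise degree that grows with the dimension. The optimal test turns out to be an importance-weighted HSIC test.

Our proof uses Möbius inversion between injective and unrestricted counts [18], and a Hölder argument in the style of Finner [7]. Maximizing over partial assignments of coordinates is an idea familiar from the Kim–Vu inequality [13].

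## 3. Preliminaries

### 3.1. Independence test

We observe $n$ i.i.d. copies of $\xi=(X,Y)\sim P$ and test $X\perp\!\!\!\perp Y$. We call $X$ and $Y$ the two *sides*. They have $d_x$ and $d_y$ coordinates, and $d=\max(d_x,d_y)\ge2$. Our results on power use the following assumptions.

(i) $X\sim\mu_x^{\otimes d_x}$ and $Y\sim\mu_y^{\otimes d_y}$, where $\mu_x$ and $\mu_y$ are known.

(ii) With $Q=\mu_x^{\otimes d_x}\otimes\mu_y^{\otimes d_y}$, we have $dP/dQ\le B$.

A coordinate may take values in any standard Borel space, so $d_y=1$ allows a general response. Put $f=dP/dQ-1$. Inner products and norms of functions are taken in $L^2(Q)$, and (ii) gives $\|f\|^2\le B$.

### 3.2. Hilbert-Schmidt independence criterion

Let $k,l$ be kernels and let $\tilde k,\tilde l$ be their versions centered under the marginals. Then
$$\mathrm{HSIC}(P)=\mathbb E\big[\tilde k(X,X')\,\tilde l(Y,Y')\big],$$
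where $(X',Y')$ is an independent copy of $(X,Y)$. The usual unbiased estimator [21] is
$$\mathrm{HSIC}_u=U_1-2U_2+U_3.\tag{1}$$
Here $U_1,U_2,U_3$ average $k_{12}l_{12}$, $k_{12}l_{13}$ and $k_{12}l_{34}$ over tuples of distinct samples. Adding a constant to either kernel does not change (1).

### 3.3. Renamings and features

For each side, fix a compact group $\Gamma$ of maps that preserve the coordinate law $\mu$. The trivial group is allowed. A *renaming* $g$ acts by
$$(g\xi)_i=\gamma_i\,\xi_{\pi(i)},$$
where $\pi$ permutes the coordinates within each side and $\gamma_i$ lies in the group of that side. A *random renaming* has a uniform $\pi$ and independent Haar-distributed $\gamma_i$. Let $P_g$ be the law of $g\xi$, and let $f_g=f\circ g^{-1}$. Renamings preserve $Q$.

For each side, also fix a vector $\phi$ of at most $m$ functions of one coordinate, centered and orthonormal under $\mu$. We require $\phi(\gamma x)=O_\gamma\phi(x)$ for orthogonal matrices $O_\gamma$. Then $\Pi=\int O_\gamma\,d\gamma$ is an orthogonal projection. Two cases are of particular interest.

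- **Balanced categorical data.** The law $\mu$ is uniform on at most $m+1$ levels, $\Gamma$ consists of all permutations of the levels, and $\phi$ spans all centered functions. Here $\Pi=0$.
- **Real-valued data.** The law $\mu$ has finite moments of order $2r$, $\Gamma$ is trivial, and $\phi$ lists the orthonormal polynomials of degrees $1,\dots,r$. Here $\Pi=I$, and a renaming only reorders the coordinates.

Throughout, $r\ge2$ is an integer. Let $\mathcal V_r$ be the span of the products that take one feature from each of $h$ distinct coordinates, for $1\le h\le r$. These products are orthonormal under $Q$. Let $f^{(r)}$ be the projection of $f$ onto $\mathcal V_r$. This projection commutes with renamings.

### 3.4. Two classes of efficient tests

**Definition 1** (cf. [2]). A statistic has *degree* $(r,t)$ if it is a linear combination of products of at most $t$ functions in $\mathcal V_r$, evaluated at distinct samples. The empty product is allowed.

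For real-valued data, this includes every polynomial whose monomials involve at most $t$ samples and have degree at most $r$ in each.

**Definition 2** ([6]). An *SQ test with sample size $n$* adaptively chooses functions $u$ with values in $[0,1]$. For each one it receives a number within
$$\max\Big\{1/n,\ \sqrt{p(1-p)/n}\Big\}$$
of $p=\mathbb E u(\xi)$. It may use randomness and unlimited computation. Its level and power are the worst cases over admissible answers.

## 4. Learning kernels for independence test

In this section, we define the kernels and the learning procedure. We then show that the procedure matches both classes of tests.

### 4.1. Two-level importance-weighted kernels

Let $\theta=1/(2\sqrt m)$ and $w\in[0,1]^{d_x}$. When $\Pi=0$, we use
$$k_w(x,x')=\prod_{i=1}^{d_x}\big(1+\theta w_i\langle\phi(x_i),\phi(x_i')\rangle\big).\tag{2}$$
For balanced categorical data with $c$ levels, $\langle\phi(x_i),\phi(x_i')\rangle=c\,1\{x_i=x_i'\}-1$. Each factor is then a constant times $\exp(-\omega_i1\{x_i\ne x_i'\})$ for a finite $\omega_i\ge0$. Hence, up to a constant, (2) is the importance-weighted Gaussian kernel of [19, Eq. (20)] on one-hot codes.

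When $\Pi\ne0$, a test can average a feature over all coordinates without knowing their names. We give the kernel the same ability through a pooling term. Put
$$W_x=\theta\Big(\mathrm{diag}(w)\otimes I+\tfrac1{d_x}\mathbf 1\mathbf 1^T\otimes\Pi\Big).$$
Let $E_a(x)$ be the tensor whose entry at $(i_1,\dots,i_a)$ is $\phi(x_{i_1})\otimes\cdots\otimes\phi(x_{i_a})$ if the indices are distinct, and zero otherwise. We use
$$k_w(x,x')=1+\sum_{a=1}^{r}\frac1{a!}\big\langle E_a(x),W_x^{\otimes a}E_a(x')\big\rangle.\tag{3}$$
If $\Pi=0$ and the sum runs to $d_x$, then (3) becomes (2). The kernel $l$ on $Y$ is defined in the same way. Under (i), the centered kernels are $k-1$ and $l-1$.

For a set $J$ of coordinates, called *anchors*, we take
$$w_i=\begin{cases}1,& i\in J,\\ d_x^{-1/2},& i\notin J\text{ is a coordinate of }X,\\ d_y^{-1/2},& i\notin J\text{ is a coordinate of }Y.\end{cases}\tag{4}$$
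Write $\mathrm{HSIC}_J$ for the resulting criterion, and define
$$\Lambda_r=\Lambda_r(P)=\max_{|J|\le r}\mathrm{HSIC}_J(P).\tag{5}$$
Since $O_\gamma^TO_\gamma=I$ and $O_\gamma^T\Pi O_{\gamma'}=\Pi$, a renaming only permutes the anchor sets. Thus $\Lambda_r(P_g)=\Lambda_r(P)$.

### 4.2. Kernel learning framework

Ren et al. [19] stress that the null distribution changes while the kernel is learned. The weights (4) have squared norm at most $r+1$ on each side, which keeps the null scale of all candidates bounded. We can therefore select by HSIC alone. As in [19], we split the data.

**Algorithm 1** Learning and testing with two-level weights.

**Input:** $n$ samples, order $r$, error levels $\alpha,\beta\in(0,1)$.

1. Split the samples into halves $S^{tr}$ and $S^{te}$.
2. Let $N$ be the number of sets $J$ with $|J|\le r$, and let $L$ be the least odd integer with $L\ge8\log(4N/\beta)$.
3. Divide $S^{tr}$ into $L$ equal batches, discarding leftovers. If a batch has fewer than four samples, do not reject.
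4. For each $J$, compute the median of $\mathrm{HSIC}_u$ over the batches. Let $\hat J$ maximize this median.
5. With the kernels of $\hat J$, compute $\mathrm{HSIC}_u$ on $S^{te}$ and on $M=\lceil1/\alpha\rceil$ copies of $S^{te}$ whose $Y$-samples are permuted independently and uniformly.
6. Reject independence if the unpermuted value is strictly the largest.

For fixed $m,\alpha,\beta$, the algorithm uses $d^{O(r)}n^2$ operations.

### 4.3. Theoretical analysis for independence test

We first bound the sample size of the algorithm.

**Theorem 1** *(Level and Power).* *Algorithm 1 has Type I error at most $\alpha$ under every law with $X\perp\!\!\!\perp Y$. Under (i) and (ii), its power is at least $1-\beta$ whenever*
$$n\ge C\,\frac{B\log d}{\Lambda_r},$$
*where $C$ depends only on $r,\alpha,\beta$.*

The proof is in *Appendix* A. The central step of the paper is that the same quantity limits other tests. Define the overlap
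$$\rho_r(g)=\langle f^{(r)},f_g^{(r)}\rangle$$
and the constant
$$c_{r,t}=(2rt)^{3r}(2\sqrt m)^r.$$

**Theorem 2** *(Overlap Bound).* *Assume (i) and $f\in L^2(Q)$. For a random renaming $g$ and every even $t\ge2$,*
$$\big(\mathbb E\,\rho_r(g)^t\big)^{1/t}\le c_{r,t}\,\Lambda_r.$$

The proof is in *Appendix* B. The constant depends neither on the dimensions nor on $P$.

**Analysis.** The $t$-th moment is a sum over the ways of gluing $t$ interactions along coordinates. A coordinate used once is controlled by the pooling term. A coordinate used twice is controlled by the weight $d^{-1/2}$. A coordinate used more often is controlled by interpolating between that weight and an anchor. This is why no third weight level is needed.

**Theorem 3** *(Low-Degree Tests).* *Assume (i) and $f\in L^2(Q)$, and let $t\ge2$ be even. Every statistic $\mathcal T$ of degree $(r,t)$ on $n$ samples satisfies*
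$$\big|\mathbb E_g\mathbb E_{P_g^n}\mathcal T-\mathbb E_{Q^n}\mathcal T\big|^2\le\big(e^{nc_{r,t}\Lambda_r}-1\big)\,\mathrm{Var}_{Q^n}(\mathcal T).$$
*If $\mathcal T$ is invariant under renamings, the first mean equals $\mathbb E_{P^n}\mathcal T$.*

An SQ test may query functions of any order, so we must also handle the part of $f$ outside $\mathcal V_r$. Let $f=\sum_Tf_T$ be the Hoeffding (ANOVA) decomposition under $Q$, indexed by sets $T$ of coordinates. Call a side *large* if it has more than one coordinate. Let $f^{mid}$ be the sum of the $f_T$ for which $|T|>r$ and $T$ contains at most half of each large side. Put
$$f^{rest}=f-f^{(r)}-f^{mid}.$$
For an integer $A\ge1$, consider the following assumptions.

(iii) Each large side has at least $d^{1/A}$ coordinates. Its group is transitive, meaning that $\gamma x\sim\mu$ for every $x$ when $\gamma$ is Haar-distributed.

(iv) $\|f^{rest}\|^2\le d^{-2A}$.

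**Theorem 4** *(Statistical Query Tests).* *Assume (i) and (ii). Consider an SQ test with sample size $n$, at most $q$ queries, and level $\alpha$ under $Q$.*

*(a) Suppose that $f\in\mathcal V_r$, $t\ge2$ is even, and $4e\,nc_{r,t}\Lambda_r\le1$. Then the power against some $P_g$ is at most $\alpha+8qBn\,e^{-t}$.*

*(b) Let $r=16A^2$ and $t=2\lceil2A\log d\rceil$. Suppose that (iii) and (iv) hold, that $n,q,B\le d^A$, and that $12e\,nc_{r,t}\Lambda_r\le1$. Then the power against some $P_g$ is at most $\alpha+C_Ad^{-A}$, where $C_A$ depends only on $A$.*

Theorems 3 and 4 are proved in *Appendices* C and D. Together with Theorem 1 they give our main conclusion.

**Corollary 1** *(Optimality for Each Alternative).* *Assume (i) and (ii). The constants $C$ below depend only on $r,m,\alpha,\beta$.*

*(a) Let $t\ge2$ be even. Suppose that a nonconstant statistic of degree $(r,t)$ on $n$ samples has a mean shift of at least one null standard deviation, on average over renamings of $P$. Then Algorithm 1 has power at least $1-\beta$ against every renaming of $P$ with $CBn\,t^{3r}\log d$ samples.*

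*(b) Let $r=16A^2$. Assume (iii), (iv) and $B\le d^A$, and let $d$ be large enough in terms of $A$. Suppose that a level-$\alpha$ SQ test with at most $d^A$ queries and sample size $n\le d^A$ has power at least $\alpha+1/10$ against every renaming of $P$. Then Algorithm 1 has power at least $1-\beta$ against every renaming with $CBn(\log d)^{3r+1}$ samples.*

*Proof.* In (a), Theorem 3 forces $nc_{r,t}\Lambda_r\ge\log2$. In (b), Theorem 4(b) forces $12e\,nc_{r,t}\Lambda_r>1$. Substitute these bounds into Theorem 1. □

**Remark.** For balanced categorical data, the groups are transitive and $f^{rest}$ contains only interactions among more than half of a large side. A little noise then ensures (iv). Let $d'$ be the smallest dimension of a large side, and resample each coordinate independently with probability $\varepsilon$. This multiplies $f_T$ by $(1-\varepsilon)^{|T|}$, so that $\|f^{rest}\|^2\le Be^{-\varepsilon d'}$. For $B\le d^A$, it suffices that $\varepsilon\ge3A\log d/d'$. Some such condition is needed: the parity of all coordinates of a binary vector is detected by one query, whatever the renaming.

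**Remark.** The proof of Theorem 1 uses (ii) only through $\mathbb E_Pu^2\le B\,\mathbb E_Qu^2$ for functions $u$ spanned by the kernel features. For Gaussian marginals with polynomial features, these functions have degree at most $2r^2$. Cauchy–Schwarz and Gaussian hypercontractivity then give this inequality with $B=3^{2r^2}\|dP/dQ\|$. In that case Theorem 1 and Corollary 1(a) need only a square-integrable density ratio.

## 5. Regression-based conditional independence test

Consider the additive noise model
$$X=\psi_x(Z)+\epsilon_x,\qquad Y=\psi_y(Z)+\epsilon_y,\qquad(\epsilon_x,\epsilon_y)\perp\!\!\!\perp Z.$$
Here $X\perp\!\!\!\perp Y\mid Z$ if and only if $\epsilon_x\perp\!\!\!\perp\epsilon_y$. Let $P$ be the law of the noise pair, and let renamings act on the noise.

**Corollary 2** *(CI Tests).* *(a) Theorem 4 holds for SQ tests on $(X,Y,Z)$, even if they know $\psi_x$, $\psi_y$ and the law of $Z$.*

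*(b) Suppose that the noise coordinates take values in known finite subsets of $\mathbb R$ with spacing at least $2\Delta$. Fit the regressions on independent data, and suppose that at a fresh $Z$ all coordinate errors are below $\Delta$ with probability at least $1-\delta/n$. Apply Algorithm 1 to the residuals rounded to the nearest levels. Its Type I error is at most $\alpha+\delta$. Under the conditions of Theorem 1, its power is at least $1-\beta-\delta$.*

*Proof.* For (a), a query $u(X,Y,Z)$ has the same mean as the noise query
$$(\epsilon_x,\epsilon_y)\mapsto\mathbb E_Z\,u\big(\psi_x(Z)+\epsilon_x,\ \psi_y(Z)+\epsilon_y,\ Z\big).$$
The admissible answers depend only on this mean. For (b), a union bound shows that all $n$ rounded residuals equal the true noise with probability at least $1-\delta$. □

## 6. Performance evaluation

We evaluate the rates analytically. For balanced binary data coded as $\pm1$, with a single response coordinate, (5) becomes
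$$\Lambda_r=\frac12\max_{|J|\le r}\sum_{T}2^{-|T|}\,d^{-|T\setminus J|/2}\Big(\mathbb E\Big[Y\prod_{i\in T}X_i\Big]\Big)^2,$$
where $J$ and $T$ range over sets of coordinates of $X$. The threshold can thus be read off the Fourier coefficients.

Consider the following extension of the Gaussian Sign benchmark of [19]. Let $X$ be uniform on $\{\pm1\}^d$. Let $S_1,\dots,S_c$ be disjoint sets of odd sizes $s_1,\dots,s_c$ with $\sum_js_j\le d/2$, and put
$$Y=\prod_{j=1}^c\mathrm{sgn}\Big(\sum_{i\in S_j}X_i\Big),\qquad n^*=\prod_{j=1}^c\min(s_j,\sqrt d).$$

**Proposition 1.** *Fix $c$ and $r\ge\max(c,2)$.*

*(a) We have $\Lambda_r\asymp1/n^*$, with constants depending only on $c$ and $r$. Algorithm 1 needs $O(n^*\log d)$ samples. A level-$\alpha$ SQ test with polynomially many queries and power at least $\alpha+1/10$ against all renamings needs sample size at least $n^*/\mathrm{polylog}(d)$.*

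*(b) If all $s_j$ equal $s\le\sqrt d$, an exhaustive search over a larger set of importance weights needs only $O(s^{c/2+1}\log d)$ samples.*

The proof is in *Appendix* E.

**Results and analysis.** The proof shows that HSIC is comparable to the product of the average weights on the sets $S_j$.

Both weight levels matter. Take $c=2$, $s_1=1$ and $s_2\asymp d$. Equal weights of bounded Euclidean norm give HSIC $O(1/d)$, and so do weights supported on boundedly many coordinates. Two-level weights give HSIC of order $d^{-1/2}$.

With equal sizes, $n^*=\min(s^c,d^{c/2})$. This has the same form as the threshold for sparse Gaussian single-index models [3].

For $c=4$ and $s\asymp\sqrt d$, exhaustive weight learning needs $O(d^{3/2}\log d)$ samples, whereas SQ tests with polynomially many queries need $d^2/\mathrm{polylog}(d)$. Such tests therefore cannot realize the full power of importance weighting.

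## 7. Conclusion

For vectors with i.i.d. coordinates and a bounded density ratio, two-level importance weights match low-degree tests of bounded order per sample against each alternative, up to polylogarithmic factors. Under the conditions of Theorem 4, they also match SQ tests. The common sample size is the reciprocal of the largest HSIC over these weights. It remains open to treat correlated coordinates, and to determine when gradient methods can replace the search over anchors.

## Appendix A. Proof of Theorem 1

Under independence and given $S^{tr}$, the $M+1$ statistics in Step 5 are exchangeable. The first is strictly the largest with probability at most $1/(M+1)\le\alpha$. For the power we prove a more general statement.

**Lemma 1.** *Assume (i) and (ii). Run Algorithm 1 on any $N$ pairs of kernels such that $\tilde k=k-1$ and $\tilde l=l-1$ are positive semidefinite, centered, and satisfy $\mathbb E\tilde k^2\le R$ and $\mathbb E\tilde l^2\le R$. Let $H_*>0$ be their largest HSIC. The power is at least $1-\beta$ if*
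$$n\ge C_{\alpha,\beta}\,BR\log(2N)/H_*.$$

*Proof.* **Variance.** Fix a pair with HSIC equal to $H$, and put $\kappa=\tilde k\tilde l$. Its integral operator $\mathcal K$ on $L^2(Q)$ is positive and has Hilbert-Schmidt norm at most $R$. We have $H=\langle f,\mathcal Kf\rangle$ and $\mathbb E_P\kappa(\xi,\cdot)=\mathcal Kf$. By (ii),
$$\mathbb E_P(\mathcal Kf)^2\le B\|\mathcal Kf\|^2\le BRH,\qquad\mathbb E_{P\otimes P}\kappa^2\le B^2R^2.$$
In particular $H_*\le BR$, so a large constant $C_{\alpha,\beta}$ also makes the batches large enough.

Write (1) with $\tilde k,\tilde l$. The kernels of $U_2$ and $U_3$ have second moments at most $BR^2$. Their conditional means given any one sample vanish, by centering.

By Hoeffding's formula [20, Sec. 5.2], a U-statistic of order at most four on $b\ge4$ samples has variance at most $C(\zeta_1/b+\zeta/b^2)$. Here $\zeta_1$ is the variance of its first projection and $\zeta$ is the second moment of its kernel. Hence
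$$\mathrm{Var}(\mathrm{HSIC}_u)\le C\Big(\frac{BRH_*}{b}+\frac{B^2R^2}{b^2}\Big).\tag{6}$$

**Learning.** If the batch size is a large multiple of $BR/H_*$, then (6) and Chebyshev's inequality put each batch estimate within $H_*/4$ of its mean with probability at least $3/4$. The median fails to be this close with probability at most $e^{-L/8}\le\beta/(4N)$. So, with probability at least $1-\beta/4$, the selected pair has $H\ge H_*/2$.

**Testing.** Condition on such a selection, and let $n_1=|S^{te}|$. By (6), the unpermuted statistic is at least $H_*/4$ with probability at least $1-\beta/4$.

Let $K^\circ,L^\circ$ be the orthogonal projections of the Gram matrices of $\tilde k,\tilde l$ onto the symmetric matrices with zero diagonal and zero row sums. The U-centering identity [22] states that
$$\mathrm{HSIC}_u=\frac{\langle K^\circ,L^\circ\rangle}{n_1(n_1-3)}.$$
The zero row sums give, for sums over distinct indices,
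$$\sum K^\circ_{ab}K^\circ_{ac}=-\|K^\circ\|_F^2,\qquad\sum K^\circ_{ab}K^\circ_{a'b'}=2\|K^\circ\|_F^2,$$
and likewise for $L^\circ$. Write $(n)_j$ for the falling factorial. For a uniform permutation $\sigma$, expanding the square yields
$$\mathbb E_\sigma\langle K^\circ,\sigma L^\circ\rangle^2=\|K^\circ\|_F^2\|L^\circ\|_F^2\Big(\frac2{(n_1)_2}+\frac4{(n_1)_3}+\frac4{(n_1)_4}\Big)=\frac{2\|K^\circ\|_F^2\|L^\circ\|_F^2}{n_1(n_1-3)}.$$

The projection discards the diagonal and does not increase norms, so $\mathbb E\|K^\circ\|_F^2\le n_1^2R$, and likewise for $L^\circ$. By Markov's inequality, both squared norms are at most $8n_1^2R/\beta$ with probability at least $1-\beta/4$. On that event, some permuted statistic reaches $H_*/4$ with probability at most
$$\frac{CMR^2}{\beta^2n_1^2H_*^2}\le\frac\beta4.$$
Adding the four failure probabilities proves the lemma. □

It remains to bound $R$ for the weights (4), which satisfy $\|w\|^2\le r+1$. For the kernel (2), independence of the coordinates gives
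$$\mathbb E\tilde k^2\le\prod_i(1+\theta^2mw_i^2)\le e^{\|w\|^2/4}.\tag{7}$$

For the kernel (3), terms of different orders are orthogonal. The operator $C_a=\mathbb E[E_a(X)E_a(X)^T]/a!$ is the orthogonal projection onto the symmetric tensors that vanish at repeated coordinates. The term of order $a$ therefore has second moment
$$\mathrm{Tr}\big(C_aW_x^{\otimes a}C_aW_x^{\otimes a}\big)\le\|W_x\|_F^{2a}.$$
Moreover, $\|W_x\|_F\le(\|w\|+1)/2\le\sqrt{r+1}$.

Thus $R=(r+1)^{r+1}$ works in both cases. Since $N\le(2d+1)^r$, Lemma 1 proves the theorem. □

## Appendix B. Proof of Theorem 2

Define the cross-moment tensors $F_{ab}=\mathbb E_P[E_a(X)\otimes E_b(Y)]$. By (i), they vanish if exactly one of $a,b$ is zero. The definition of the kernels gives
$$\mathrm{HSIC}_J=\sum_{a,b\ge1}\frac1{a!\,b!}\big\langle F_{ab},(W_x^{\otimes a}\otimes W_y^{\otimes b})F_{ab}\big\rangle.\tag{8}$$
The sum is over the orders present in the kernels. Its terms are nonnegative, and they include every nonzero $F_{ab}$ with $a+b\le r$.

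Fix $a,b\ge1$ with $h=a+b\le r$, and write $F=F_{ab}$. This tensor has $h$ *positions*. Position $\ell$ ranges over the $d_\ell$ coordinates of its side. For an index tuple $i$, the entry $F(i)$ lies in a tensor product of $h$ feature spaces. It vanishes if $i$ repeats a coordinate. Put
$$\lambda=a!\,b!\,\theta^{-h}\Lambda_r.$$

### B.1. What the kernels control

For a set $S$ of positions, let $\Pi_S$ apply $\Pi$ at each position in $S$. Define a function of the remaining indices by
$$v_S=\Big(\prod_{\ell\in S}d_\ell^{-1/2}\Big)\Big\|\Pi_S\sum_{i_S}F(i)\Big\|.$$

**Lemma 2.** *For every partition of the positions into sets $I,D,S$, and every value of $i_I$,*
$$\Big(\prod_{\ell\in D}d_\ell^{-1/2}\Big)\sum_{i_D}v_S(i_I,i_D)^2\le\lambda.$$

*Proof.* Take $J=\{i_\ell:\ell\in I\}$. In the positive semidefinite order, the matrix $W/\theta$ at position $\ell$ dominates:

- the projection onto coordinate $i_\ell$, if $\ell\in I$;
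- $d_\ell^{-1/2}$ times the identity, if $\ell\in D$;
- $d_\ell^{-1}\mathbf 1\mathbf 1^T\otimes\Pi$, if $\ell\in S$.

Tensor products preserve this order among positive semidefinite matrices. The quadratic form of the tensor product of these lower bounds, evaluated at $F$, is the left side of the claim. By (8), it is at most $a!\,b!\,\theta^{-h}\,\mathrm{HSIC}_J\le\lambda$. □

### B.2. A Hölder-type inequality

Consider finitely many variables, each ranging over a finite set with a positive measure. For a nonnegative function $v$ of some of them, let $N_p(v)$ be the largest $L^p$ norm of a section of $v$. A *section* fixes any subset of the arguments of $v$, and its norm is taken in the others. Fixing all arguments is allowed, so $\max v\le N_p(v)$.

**Lemma 3.** *Let $p\ge1$ be an integer. If every variable is an argument of at least $p$ of the functions $v_1,\dots,v_t\ge0$, then*
$$\int\prod_{j=1}^tv_j\le\prod_{j=1}^tN_p(v_j).$$

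*Proof.* For $p'\ge p$, every section satisfies
$$\int v^{p'}\le(\max v)^{p'-p}\int v^p\le N_p(v)^{p'}.$$
Thus $N_{p'}\le N_p$.

We use induction on the number of variables, for all $p$ at once. With no variables the claim is an equality. Otherwise, choose a variable $i$ that occurs in the fewest functions, say in $p'\ge p$ of them. Apply Hölder's inequality in $i$. This replaces each of those functions by
$$v_j'=\Big(\int v_j^{p'}\,di\Big)^{1/p'}.$$
Put $v_j'=v_j$ for the other functions. By the definition of sections, $N_{p'}(v_j')\le N_{p'}(v_j)$. Every remaining variable occurs in at least $p'$ of the $v_j'$. The induction hypothesis therefore bounds the integral by
$$\prod_jN_{p'}(v_j')\le\prod_jN_p(v_j).\qquad□$$

Give each variable with range of size $d_\ell$ the counting measure multiplied by $d_\ell^{-1/2}$. Lemma 2 then says exactly that
$$N_2(v_S)\le\sqrt\lambda\quad\text{for every }S.\tag{9}$$

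### B.3. The moment expansion

Under $P_g$, the entry of the cross-moment tensor at $i$ is $\big(\bigotimes_\ell O_{\gamma_{i_\ell}}\big)F(\pi i)$. Parseval's identity gives
$$\rho_r(g)=\sum_{\substack{a,b\ge1\\a+b\le r}}\frac{\rho_{ab}(g)}{a!\,b!},\qquad\rho_{ab}(g)=\sum_i\Big\langle F(i),\Big(\bigotimes_\ell O_{\gamma_{i_\ell}}\Big)F(\pi i)\Big\rangle.\tag{10}$$

The power $\rho_{ab}^t$ is the same expression for $F^{\otimes t}$, which has $\nu=ht$ positions. Each tuple $i$ has a *pattern* $\mathcal P$, the partition of the positions according to equal coordinates. All partitions below keep the two sides separate. We use the following notation:

- $n_{\mathcal P}$ is the number of tuples with pattern $\mathcal P$;
- $d^{\mathcal P}$ is the product, over the classes of $\mathcal P$, of the dimension of the corresponding side;
- $\mathrm{inj}_{\mathcal P}$ is the sum of $F^{\otimes t}(i)$ over tuples with pattern $\mathcal P$;
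- $\hom_{\mathcal P}$ is the sum of $F^{\otimes t}(i)$ over tuples that are constant on each class of $\mathcal P$.

Fix a tuple $i$ with pattern $\mathcal P$. The tuple $\pi i$ is uniform among tuples with that pattern. Independently, the mean of $\bigotimes_\ell O_{\gamma_{i_\ell}}$ is
$$\Pi_{\mathcal P}=\bigotimes_{C\in\mathcal P}\int O_\gamma^{\otimes C}\,d\gamma.$$
Each factor is the average of an orthogonal representation, so $\Pi_{\mathcal P}$ is an orthogonal projection. Summing over $i$ gives
$$\mathbb E\rho_{ab}^t=\sum_{\mathcal P:\,n_{\mathcal P}>0}\frac{\|\Pi_{\mathcal P}\,\mathrm{inj}_{\mathcal P}\|^2}{n_{\mathcal P}}.\tag{11}$$

Möbius inversion on the partition lattice [18] gives
$$\mathrm{inj}_{\mathcal P}=\sum_{\mathcal Q}\mathsf m(\mathcal P,\mathcal Q)\hom_{\mathcal Q},$$
where $\mathcal Q$ ranges over the coarsenings of $\mathcal P$. If the classes of $\mathcal Q$ merge $j_1,j_2,\dots$ classes of $\mathcal P$, then $|\mathsf m(\mathcal P,\mathcal Q)|=\prod_u(j_u-1)!$. This counts the permutations of the classes of $\mathcal P$ whose cycles form $\mathcal Q$. Therefore
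$$\sum_{\mathcal Q}|\mathsf m(\mathcal P,\mathcal Q)|\le\nu!.\tag{12}$$

We claim that every coarsening $\mathcal Q$ of $\mathcal P$ satisfies
$$\|\Pi_{\mathcal P}\hom_{\mathcal Q}\|\le\sqrt{d^{\mathcal Q}}\,\lambda^{t/2}\le\sqrt{d^{\mathcal P}}\,\lambda^{t/2}.\tag{13}$$
If a class of $\mathcal Q$ contains two positions from one copy of $F$, then $\hom_{\mathcal Q}=0$. Suppose that this does not happen. Let $S$ be the set of singleton positions of $\mathcal Q$, and let $S_j$ be its part in copy $j$. These positions are also singletons of $\mathcal P$, so $\Pi_{\mathcal P}=\Pi_{\mathcal P}\Pi_S$.

In $\Pi_S\hom_{\mathcal Q}$, first sum over the singleton indices inside each copy. Then apply the triangle inequality to the sum over the other classes. Since the norm of a tensor product is the product of the norms,
$$\|\Pi_{\mathcal P}\hom_{\mathcal Q}\|\le\|\Pi_S\hom_{\mathcal Q}\|\le\sqrt{d^{\mathcal Q}}\int\prod_{j=1}^tv_{S_j}.$$
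The integral has one variable for each nonsingleton class, with the measures used in (9). Each variable occurs in at least two copies. Lemma 3 with $p=2$, together with (9), proves (13).

By (12) and (13),
$$\|\Pi_{\mathcal P}\,\mathrm{inj}_{\mathcal P}\|^2\le(\nu!)^2\,d^{\mathcal P}\lambda^t.$$
For $1\le j\le D$ we have $(D)_j\ge(D!)^{j/D}\ge(D/e)^j$. Hence $n_{\mathcal P}\ge e^{-\nu}d^{\mathcal P}$ whenever $n_{\mathcal P}>0$. There are at most $\nu!$ patterns, so (11) yields
$$\mathbb E\rho_{ab}^t\le e^\nu(\nu!)^3\lambda^t\le(e\nu^3)^{ht}\lambda^t.$$

The sum (10) has at most $r^2$ terms, and $r^2e^r\le8^r$. Minkowski's inequality now gives
$$\big(\mathbb E\rho_r^t\big)^{1/t}\le r^2(er^3t^3)^r\theta^{-r}\Lambda_r\le c_{r,t}\Lambda_r.\qquad□$$

## Appendix C. Proof of Theorem 3

The likelihood ratio of $\mathbb E_gP_g^n$ with respect to $Q^n$ is
$$\mathbb E_g\prod_{j=1}^n\big(1+f_g(\xi^{(j)})\big),$$
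where $\xi^{(1)},\dots,\xi^{(n)}$ are the samples. Its projection onto the centered statistics of degree $(r,t)$ is
$$\sum_{\substack{S\subseteq\{1,\dots,n\}\\1\le|S|\le t}}\mathbb E_g\prod_{j\in S}f_g^{(r)}(\xi^{(j)}).$$
Terms with different $S$ are orthogonal. For independent random renamings $g,g'$, the inner product $\langle f_g^{(r)},f_{g'}^{(r)}\rangle$ equals $\rho_r(g^{-1}g')$, and $g^{-1}g'$ is again a random renaming. By Theorem 2 and monotonicity of $L^p$ norms, the squared norm of the projection is
$$\sum_{j=1}^t\binom nj\mathbb E\rho_r^j\le\sum_{j\ge1}\frac{(nc_{r,t}\Lambda_r)^j}{j!}=e^{nc_{r,t}\Lambda_r}-1.$$
Cauchy–Schwarz against $\mathcal T-\mathbb E_{Q^n}\mathcal T$ completes the proof. □

## Appendix D. Proof of Theorem 4

Put $\rho(g)=\langle f,f_g\rangle$ and $\tau=1/(4n)$. Note that $|\rho|\le B$. The following lemma is a version of the average-correlation argument of [6].

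**Lemma 4.** *If $\mathbb P_g(|\rho(g)|>\tau)\le\delta$, then the test has power at most $\alpha+8qBn\delta$ against some $P_g$.*

*Proof.* Fix a query $u$. Put $p_0=\mathbb E_Qu$, $p_g=\mathbb E_{P_g}u$ and $\sigma^2=\mathrm{Var}_Q(u)$, so that $p_g-p_0=\langle f_g,u-p_0\rangle$.

Suppose that the set of $g$ with $p_g-p_0>\sigma\sqrt{2\tau}$ has measure $\eta>0$. Then $\sigma>0$. Let $\bar f$ be the average of $f_g$ over this set. For each $g$, the set of $g'$ with $|\langle f_g,f_{g'}\rangle|>\tau$ has measure at most $\delta$. Hence
$$2\tau\sigma^2<\langle\bar f,u-p_0\rangle^2\le\sigma^2\|\bar f\|^2\le\sigma^2(\tau+B\delta/\eta),$$
which gives $\eta\le B\delta/\tau$. The same argument applies to negative deviations. Outside a set of measure $2B\delta/\tau=8Bn\delta$, we thus have
$$|p_g-p_0|^2\le2\tau\,p_0(1-p_0)\le\frac{p_g(1-p_g)+|p_g-p_0|}{2n}.$$
This implies $|p_g-p_0|\le\max\{1/n,\sqrt{p_g(1-p_g)/n}\}$, so $p_0$ is an admissible answer under $P_g$.

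Under $P_g$, answer $p_0$ whenever it is admissible, and answer $p_g$ otherwise. Fix the randomness of the test and run it with the exact null answers. It makes at most $q$ queries. Outside a set of $g$ of measure $8qBn\delta$, its run under $P_g$ is identical. Averaging over the randomness and over $g$ proves the lemma. □

**Part (a).** Here $\rho=\rho_r$ and $\tau\ge e\,c_{r,t}\Lambda_r$. Theorem 2 and Markov's inequality give $\delta=e^{-t}$, and Lemma 4 applies.

**Part (b).** By enlarging $C_A$ we may assume $d\ge12$. The three parts of $f$ lie in mutually orthogonal subspaces that are invariant under renamings. Therefore
$$\rho=\rho_r+\rho_{mid}+\rho_{rest},$$
where each term is the overlap of the corresponding part.

*The first term.* Theorem 2 and Markov's inequality give
$$\mathbb P(|\rho_r|>\tau/3)\le e^{-t}\le d^{-4A}.$$

*The last term.* Assumption (iv) gives $|\rho_{rest}|\le d^{-2A}\le\tau/3$.

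*The middle term.* Write $\rho_{mid}=\sum_T\langle f_T,(f_g)_T\rangle$, summing over the sets that define $f^{mid}$. Given $\pi$, the term for $T$ depends only on the $\gamma_i$ with $i\in T$. If $i\in T$ belongs to a large side, averaging this term over $\gamma_i$ gives zero, by transitivity.

By (i), $f_T=0$ unless $T$ meets both sides. Two different sets with nonzero components therefore differ at a coordinate of a large side. It follows that the terms are uncorrelated, and
$$\mathbb E\rho_{mid}^2\le\sum_T\|f_T\|^2\,\mathbb E_\pi\|f_{\pi T}\|^2.$$

Each $T$ in this sum contains at least $8A^2$ coordinates of some large side, and at most half of that side. Let $D\ge d^{1/A}$ be the dimension of that side. The set $\pi T$ is uniform on an orbit of size at least
$$\binom{D}{8A^2}\ge\frac{d^{8A}}{(8A^2)^{8A^2}}.$$
Thus $\mathbb E\rho_{mid}^2\le C_AB^2d^{-8A}$. Since $n,B\le d^A$, Chebyshev's inequality gives
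$$\mathbb P(|\rho_{mid}|>\tau/3)\le144\,C_An^2B^2d^{-8A}\le144\,C_Ad^{-4A}.$$

Lemma 4 now applies with $\delta=(1+144C_A)d^{-4A}$. Since $qBn\le d^{3A}$, the claim follows after enlarging $C_A$. □

## Appendix E. Proof of Proposition 1

Here $m=1$, $\theta=1/2$ and $B=2$. We have $f(x,y)=y\prod_jM_j(x)$, where $M_j$ is the majority function on $S_j$. For any $w\in[0,1]^d$, with weight one on $Y$,
$$\mathrm{HSIC}=\frac12\prod_{j=1}^cH_j,\qquad H_j=\sum_{\emptyset\ne T\subseteq S_j}\widehat M_j(T)^2\prod_{i\in T}\frac{w_i}2,$$
where $\widehat M_j(T)$ are the Fourier coefficients. Let $\bar w_j$ be the average weight on $S_j$. We claim that
$$\bar w_j/6\le H_j\le\bar w_j/2.\tag{14}$$

For the upper bound, the product over $T$ is at most the average of $w_i/2$ over $T$. The squared coefficients sum to one and depend only on $|T|$, which gives $H_j\le\bar w_j/2$.

For the lower bound, let $V=\sum_{i\in S_j}X_i$. Hölder's inequality gives
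$$(\mathbb E|V|)^2\ge\frac{(\mathbb EV^2)^3}{\mathbb EV^4}\ge\frac{s_j}3.$$
Each first-order coefficient equals $\mathbb E|V|/s_j$, so its square is at least $1/(3s_j)$. Keeping only these terms proves (14).

**Part (a).** With at most $r$ anchors, $\bar w_j\le r/s_j+d^{-1/2}$. With one anchor in each $S_j$, we have $\bar w_j\ge\max(1/s_j,d^{-1/2})$. Hence $\Lambda_r\asymp1/n^*$, and Theorem 1 gives the upper bound on the sample size.

For the lower bound, choose $A\ge c$ so that the test makes at most $d^A$ queries. The estimate $\Lambda_r\asymp1/n^*$ holds for $r=16A^2$, and $n^*\le d^A$. Assumption (iii) holds, and $f^{rest}=0$ because $\sum_js_j\le d/2$. Theorem 4(b) gives the claim.

**Part (b).** Search over all weight vectors that equal $s^{-1/2}$ on some $cs$ coordinates and $d^{-1/2}$ elsewhere. There are at most $d^{cs}$ of them. They satisfy $\|w\|^2\le c+1$, so (7) allows $R=e^{(c+1)/4}$. By (14), the best of them has HSIC at least $\frac12\,6^{-c}s^{-c/2}$. Lemma 1 gives the sample size $O(s^{c/2+1}\log d)$. □
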